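\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def \R{{\mathbb R}}
\def \remark{\par\noindent{\bf Remark.}\hskip 5pt}
\def \proof{\vskip 10pt \par\noindent{\it Proof.} \hskip 2pt}
\def \proofof#1{\vskip 10pt \par\noindent{\it Proof of #1.} \hskip 2pt}
\def \qed{\hfill $\Box$ \vskip 5pt}
\def \aed{\hfill $\Diamond$ \vskip 5pt}
\def \ve{\varepsilon}
\def \KL{{\rm KL}}
\def \TV{{\rm TV}}
\begin{document}

\title{Sharp sampling condition for variance estimation in small diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
Running title: Sampling condition for small diffusions
\end{center}

\begin{abstract}
We study the estimation of the limit variance of a one-dimensional
diffusion with known small noise level $\ve$ and unknown Lipschitz
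coefficients, observed at non-random times.
For their goodness of fit test, Negri and Nishiyama gave a consistent
estimator when the mesh satisfies $h=o(\ve^2)$.
We prove a condition on the observation times which is necessary and
sufficient for a consistent estimator to exist.
When it fails, every estimator is inconsistent at some fixed pair of
coefficients.
For equidistant times the condition is
$h=o((\ve^2\log(1/\ve))^{1/3})$, and in this case we also find the
minimax rate jointly in $h$ and $\ve$.
Analogous results are proved for drifts with any finite number of
Lipschitz derivatives.
\end{abstract}

\newpage

\section{Introduction}%============================================
Inference for a discretely observed small diffusion usually requires a
{\em balance condition} between the sampling step and the noise level.
In parametric models such conditions have turned out to be removable.
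The condition of S\o rensen and Uchida \cite{Sor-U-03} was relaxed to an
arbitrary polynomial one by Gloter and S\o rensen \cite{Glo-S-09}
(see also Kawai and Uchida \cite{Kaw-U-21}), and
Guy, Lar\'edo and Vergu \cite{Guy-L-V-14} dispensed with it.
We show that with a nonparametric drift a balance condition is
unavoidable for estimating the variance, and we determine it exactly.

The model is the stochastic differential equation
\begin{equation}\label{SDE}
X_{t}=\int_{0}^{t}S(X_{s})ds+\ve\int_{0}^{t}\sigma(X_{s})dW_{s},
\quad t\in[0,1],
\end{equation}
with unknown Lipschitz functions $S$ and $\sigma$, a standard Wiener
process $W$, and a known $\ve\in(0,1]$ which tends to zero.
Any other fixed horizon and initial value reduce to these by scaling and
translation.
Let $x=x^S$ solve $\dot x_t=S(x_t)$, $x_0=0$.
The quantity to be estimated is the {\em limit variance}
\[
V=V(S,\sigma)=\int_0^1\sigma(x_t)^2dt .
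\]

\vskip 5pt
\par\noindent
{\bf Sampling Scheme.}
The data are the values of $X$ at arbitrary non-random times
$0=t_0<t_1<\cdots<t_n=1$, where $n$ and the $t_i$ depend on $\ve$.
We write $\Delta_i=t_i-t_{i-1}$ and $h=\max_i\Delta_i$.
\aed

Negri and Nishiyama \cite{Neg-N-08} obtained an asymptotically
distribution free test of $S=S_0$ by normalizing a residual process with
a consistent estimator of $\sqrt V$.
They proved that $\ve^{-2}\sum_i(X_{t_i}-X_{t_{i-1}})^2$ is consistent
for $V$ if $h=o(\ve^2)$.
The condition is natural for that statistic, whose mean is $1+h/\ve^2$
when $S=\sigma=1$ and the times are equidistant.
We ask how far it can be relaxed when all estimators are allowed.

Our main result is that an estimator which is consistent for every
Lipschitz pair $(S,\sigma)$ exists if and only if
\begin{equation}\label{criterion}
\sum_{i:\,t_i\in I}
\exp\left(-K\,
\frac{(t_{i+1}-t_i)(t_{i+2}-t_{i+1})(t_{i+2}-t_i)}{\ve^2}\right)\to\infty
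\end{equation}
for every open interval $I\subset(0,1)$ and every $K>0$.
For equidistant times this means
\[
h=o\left((\ve^2\log(1/\ve))^{1/3}\right).
\]
The threshold lies beyond the order $h=\ve^{2/3}$ at which the drift and
the noise contribute equally to a second difference of $X$.
The reason is that the contribution of the drift is bounded, while that of
the noise has Gaussian tails.
The necessity of (\ref{criterion}) is stronger than a minimax lower bound,
because the pair $(S,\sigma)$ at which an estimator fails does not vary
with $\ve$.

The closest earlier lower bounds that we know concern regression.
Wang, Brown, Cai and Levine \cite{Wan-08} used moment matching to find the
effect of an unknown mean on variance estimation, for an equidistant
design and a fixed noise level.
Kotekal \cite{Kot-24} showed that the common variance of $n$ independent
normal variables with bounded unknown means can be estimated, with minimax
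error of order $\log\log n/\log n$.
The role of boundedness here is the same as in his work.
Our minimax rate for equidistant times builds on these two papers, and on
the use of Hermite polynomials and Gauss quadrature for normal mixtures by
Lindsay \cite{Lin-89} and Wu and Yang \cite{Wu-Y-20}.
The necessity of (\ref{criterion}) for irregular times and fixed
coefficients is proved differently.
We hide an extra Brownian noise in the drift by local interpolation, and
we superpose infinitely many such perturbations by a gliding hump argument.

Section 2 fixes the notation, in a form which also covers smoother drifts.
Section 3 contains the main result, and Section 4 treats equidistant times.
Section 5 returns to the test.
The proofs are in Section 6, and known auxiliary facts are collected in
the Appendix.

\section{Preliminaries}%============================================
Fix an integer $p\geq1$ and put $q=p+1$.
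Let $\Theta_L$ be the set of pairs $(S,\sigma)$ such that
$|S(0)|\leq L$, $|\sigma(0)|\leq L$, and the functions
$S,S',\ldots,S^{(p-1)}$ and $\sigma$ are Lipschitz with constant $L$.
Put $\Theta=\bigcup_L\Theta_L$.
For $p=1$ this is the class defined by condition {\bf A1} of
\cite{Neg-N-08}.
Let $\Theta_*$ consist of the pairs in $\Theta$ with
$1/2\leq S\leq3/2$, $1\leq\sigma\leq2$ and $\sigma\in C^\infty$.

We use $\|\cdot\|_r$ for $L^r$ norms of both functions and random variables.
In statements about $\Theta_L$, the constants $C$ and $c$ depend only on
$L$ and $p$, and $C_r$ also on $r$.
On $\Theta_L$ the function $x^{(p)}$ is Lipschitz, and the inequalities of
Gronwall and Burkholder-Davis-Gundy give
\begin{equation}\label{basic}
\max_{0\leq j\leq q}\|x^{(j)}\|_\infty\leq C,
\qquad
\Big\|\sup_{t\leq1}|X_t-x_t|\Big\|_r\leq C_r\ve .
\end{equation}

For $0\leq i\leq n-q$, put $J_i=[t_i,t_{i+q}]$ and let $D_if$ be the
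divided difference of $f$ at $t_i,\ldots,t_{i+q}$.
Since $D_i$ annihilates constants, $D_if=\int\kappa_i\,df$ for a step
function $\kappa_i$ supported by $J_i$.
Define
\[
\rho_i=\frac{1}{{\rm Var}(\ve D_iW)}=\frac{1}{\ve^2\|\kappa_i\|_2^2}.
\]
For $p=1$ this is the fraction in (\ref{criterion}).
For equidistant times it is a constant multiple of $h^{2p+1}/\ve^2$.
In general, applying the Cauchy-Schwarz inequality to $D_if=1$ with
$f(t)=(t-t_i)^q$, we get
\begin{equation}\label{rho bound}
\rho_i\leq q^2|J_i|^{2p+1}/\ve^2 .
\end{equation}
Our condition on the sampling scheme is the following.

\vskip 5pt
\par\noindent
{\bf C.} For every non-empty open interval $I\subset(0,1)$ and every $K>0$,
\[
N_\ve(I,K):=\sum_{i\leq n-q:\ t_i\in I}e^{-K\rho_i}\to\infty .
\]
\aed

The estimators are functions of $Z_i=\sqrt{\rho_i}\,D_iX$.
With $\bar\kappa_i=\kappa_i/\|\kappa_i\|_2$ we have
$Z_i=\ve^{-1}\int\bar\kappa_i\,dX$, so for any $u\in[0,1]$
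\begin{equation}\label{expansion}
Z_i=\mu_i+\sigma(x_u)\xi_i+e_i'+e_i'',
\end{equation}
where $\mu_i=\sqrt{\rho_i}\,D_ix$, $\xi_i=\int\bar\kappa_i\,dW$, and
\[
e_i'=\ve^{-1}\int\bar\kappa_i(t)(S(X_t)-S(x_t))dt,
\quad
e_i''=\int\bar\kappa_i(t)(\sigma(X_t)-\sigma(x_u))dW_t .
\]
The $\xi_i$ are standard normal, and they are independent when their
indices differ by at least $q$.
Since $|D_ix|\leq\|x^{(q)}\|_\infty/q!$ and
$\|\bar\kappa_i\|_1\leq\sqrt{qh}$, it follows from (\ref{basic}) that, on
$\Theta_L$,
\begin{equation}\label{errors}
\begin{gathered}
|\mu_i|\leq C\sqrt{\rho_i},
\qquad
\big\|\max_i|e_i'|\big\|_r\leq C_r\sqrt h,
\\
\|e_i''\|_r\leq C_r\Big(\ve+\max_{t\in J_i}|t-u|\Big).
\end{gathered}
\end{equation}

For the lower bounds we construct drifts from their trajectories.
Let ${\cal G}$ be the space of $g\in C^p(\R)$ which vanish on
$(-\infty,0]$, are constant on $[1,\infty)$, and have a Lipschitz $p$-th
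derivative.
For such $g$,
\begin{equation}\label{norms}
\|g^{(j)}\|_\infty\leq\|g^{(q)}\|_1\leq\|g^{(q)}\|_\infty,
\quad 0\leq j\leq p .
\end{equation}
If $\|g^{(q)}\|_\infty\leq1/2$, then $x_t=t+g(t)$ is an increasing
diffeomorphism of $\R$, and it is the trajectory of the drift
$S_g=\dot x\circ x^{-1}$.
We have $S_g(0)=1$ and $1/2\leq S_g\leq3/2$.
The identity $S_g^{(j)}\circ x=((1+g')^{-1}d/dt)^jg'$, $j\geq1$, shows that
$S_g,\ldots,S_g^{(p-1)}$ have Lipschitz constants at most
$C\|g^{(q)}\|_\infty$, where $C$ depends only on $p$.

Finally, $P_{S,\sigma}$ denotes the law of the sample $(X_{t_i})_i$, and
$Q_{S,\sigma}$ that of the Gaussian vector
$(x_{t_i}+\ve\int_0^{t_i}\sigma(x_s)dW_s)_i$.
We write $Q\lhd P$ if $P(A_\ve)\to0$ implies $Q(A_\ve)\to0$.
The Kullback-Leibler divergence and the total variation distance are
denoted by $\KL$ and $\TV$, so that $\TV\leq\sqrt{\KL/2}$.
We fix a $C^\infty$ function $\gamma$ equal to $0$ on $(-\infty,0]$ and to
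$1$ on $[1,\infty)$.
Limits are taken as $\ve\downarrow0$.

\section{Consistent estimation of the limit variance}%===============
The main result rests on three lemmas, whose proofs are deferred to
Section 6.
The first one recovers $|\sigma|$ locally, by the familiar device of
reading a Gaussian scale from a sample maximum.

\begin{lemma}\label{local}
Assume {\bf C}.
For each open interval $I\subset(0,1)$, with midpoint $u$, there are
non-random sets of indices $A=A_\ve(I)$ such that
\[
\widehat s(I)=\frac{\max_{i\in A}|Z_i|}{\sqrt{2\log|A|}}
\]
satisfies, for every $L$,
\[
\sup_{\Theta_L}
P\left(\big|\widehat s(I)-|\sigma(x_u)|\big|>C|I|\right)\to0 .
\]
The constant $C$ does not depend on $I$.
\end{lemma}

The second lemma says that, if {\bf C} fails, a smooth perturbation of the
trajectory can reproduce an extra noise exactly at all sampling times.
Below, $B$ is a standard Brownian motion independent of $W$.

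\begin{lemma}\label{hiding}
Suppose that {\bf C} fails.
Then there are an open interval $I\subset(0,1)$, a number $\tau\in(0,1]$
and a sequence ${\cal E}$ of values of $\ve$ tending to zero, along which
the following holds.
The interval $I$ contains $o(1/\ve)$ sampling times.
Moreover, let $O\subset I$ be a non-empty open set and let $\psi$ be a
continuous function with compact support in $O$ and $0\leq\psi\leq\tau$.
Then, for all small $\ve$, there is a random $g\in{\cal G}\cap C^\infty$
such that
\[
g(t_i)=\ve\int_0^{t_i}\psi\,dB\ \mbox{ for all } i,
\qquad
g^{(q)}=0\ \mbox{ outside } O,
\]
\[
P(\|g^{(q)}\|_\infty>1/4)\leq1/4,
\qquad
E\|g^{(q)}\|_1\to0 .
\]
\end{lemma}

The third lemma connects the diffusion with its Gaussian counterpart.

\begin{lemma}\label{Gaussian}
Let $\ve$ tend to zero along any sequence.

(a) If $S$ has Lipschitz constant $\ell$, then
$P_{S,1}\lhd Q_{S,1}\lhd P_{S,1}$.
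Moreover, $\TV(P_{S,1},Q_{S,1})\leq\ell/2$ for every $\ve$.

(b) Let $(S,\sigma)\in\Theta_*$, and let $I\subset(0,1)$ be an open
interval containing $o(1/\ve)$ sampling times.
If $\sigma-1$ has compact support in $x(I)$, then
$Q_{S,\sigma}\lhd P_{S,\sigma}$.
\end{lemma}

These lemmas lead to the characterization.

\begin{theorem}\label{main}
For any $p\geq1$ and any non-random sampling scheme, the following are
equivalent.
\begin{itemize}
\item[(i)] Condition {\bf C} holds.
\item[(ii)] There is an estimator $\widehat V$ such that
$\sup_{\Theta_L}P(|\widehat V-V|>\delta)\to0$ for all $L$ and all
$\delta>0$.
\item[(iii)] There is an estimator of $V$ which is consistent at every
$(S,\sigma)\in\Theta$.
\item[(iv)] There is an estimator of $V$ which is consistent at every
$(S,\sigma)\in\Theta_*$.
\end{itemize}
\end{theorem}

In terms of the mesh, the theorem reads as follows.

\begin{corollary}\label{mesh}
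The condition
\[
h=o\left((\ve^2\log(1/\ve))^{1/(2p+1)}\right)
\]
is sufficient for (i)--(iv) for every sampling scheme.
For equidistant times it is also necessary.
\end{corollary}

\remark
For irregular times the mesh does not decide the matter.
Take $p=1$, and observe $X$ at the times $j/m$ and $j/m+\delta$ in $[0,1]$,
where $0<\delta\leq1/(2m)$.
Every $\rho_i$ equals $\delta(1/m-\delta)/(m\ve^2)$.
Hence a consistent estimator exists if and only if $m\to\infty$ and
$\delta=o(\ve^2m^2\log m)$.

\section{Equidistant observations}%==================================
In this section $t_i=i/n$ and $h=1/n$, with $n\geq2$.
Put
\[
\rho=\frac{h^{2p+1}}{\ve^2},
\qquad
\lambda=\min\left\{1,\frac{\rho}{\log n}\right\}.
\]
The next theorem describes how the accuracy deteriorates as the threshold
is approached.

\begin{theorem}\label{rate}
Let $L\geq2$ and $r(\ve,h)=\ve+\sqrt h+\lambda\log(e/\lambda)$.
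There are constants $c,C>0$, depending only on $L$ and $p$, such that for
all $\ve\in(0,1]$ and $n\geq2$
\[
c\,r(\ve,h)\leq
\inf_{\widehat V}\sup_{\Theta_L}E|\widehat V-V|
\leq C\,r(\ve,h).
\]
\end{theorem}

Thus $h=O(\ve^2)$ is exactly the range in which the error is of order $\ve$.
For $p=1$ and $h=\ve^{2/3}$ the rate is $\log\log n/\log n$, as in the
sequence model of \cite{Kot-24}.

The term $\lambda\log(e/\lambda)$ in the lower bound is obtained with
constant diffusion coefficients.
These cannot give the necessity part of Theorem \ref{main}, as the
following result shows.

\begin{proposition}\label{critical}
Suppose that $h^{2p+1}/(\ve^2\log(1/\ve))$ stays between two positive
constants, so that {\bf C} fails.
Then there is an estimator of $V$ which is consistent at every
$(S,\sigma)\in\Theta$ with constant $\sigma$.
\end{proposition}

\section{Consequence for the goodness of fit test}%==================
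Theorem \ref{main} determines when the estimator required by the procedure
of \cite{Neg-N-08}, one which is consistent whatever the drift, is
available.
It is not a lower bound for all tests, since a normalization only has to
be accurate under the null hypothesis.
To complete the picture we record what such a normalization achieves.
The idea of centering the increments along the deterministic dynamics
comes from the parametric theory; see \cite{Guy-L-V-14}.

Let $S_0$ be Lipschitz, and let $\phi_t$ be the flow of $\dot y=S_0(y)$.
As in \cite{Neg-N-08}, the alternatives form the class ${\cal S}$ of
Lipschitz $S$ with $\int_0^u(S-S_0)(x_t^S)dt\neq0$ for some $u\in[0,1]$.
With the convention $0/0=0$, define
\[
r_i=X_{t_i}-\phi_{\Delta_i}(X_{t_{i-1}}),
\qquad
T^\ve=\frac{\max_j|\sum_{i\leq j}r_i|}{(\sum_ir_i^2)^{1/2}} .
\]

\begin{proposition}\label{test}
(a) Let $h\to0$ and let $\sigma$ be Lipschitz.
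If $S=S_0$ and $V(S_0,\sigma)>0$, then $T^\ve$ converges in distribution
to $\sup_{t\leq1}|B_t|$.
If $S\in{\cal S}$, then $T^\ve\to\infty$ in probability.

(b) If $h\not\to0$ and $S_0(0)\neq0$, there is an $S\in{\cal S}$ such that
no test has both asymptotic level less than one at $(S_0,1)$ and power
tending to one at $(S,1)$.
\end{proposition}

\section{Proofs}%====================================================
\proofof{Lemma \ref{local}}
Under {\bf C} every interval eventually contains sampling times, so
$h\to0$.
Let $\rho_{(1)}\leq\rho_{(2)}\leq\cdots$ be the ordered values of the
$\rho_i$ with $t_i\in I$.
We claim that
\[
\min_{m\geq2}\frac{1+\rho_{(m)}}{\log m}\to0 .
\]
Indeed, if the minimum were at least $c>0$ along a sequence, then
$N_\ve(I,2/c)\leq1+e^{2/c}\sum_{m\geq2}m^{-2}$ along it, contrary to
{\bf C}.
Take a minimizing $m$.
Among the $m$ corresponding indices, let $A$ consist of those in the most
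frequent residue class modulo $q$.
Then $|A|\to\infty$, $\max_A\rho_i=o(\log|A|)$, and the $\xi_i$, $i\in A$,
are independent.

Now use (\ref{expansion}).
We have $\max_A|\xi_i|/\sqrt{2\log|A|}\to1$ in probability.
By (\ref{errors}), $\max_A(|\mu_i|+|e_i'|)=o_P(\sqrt{\log|A|})$ uniformly
on $\Theta_L$.
The event $\Omega_0=\{\sup_t|X_t-x_t|\leq|I|\}$ has probability tending to
one uniformly.
For small $\ve$ we have $|t-u|\leq|I|$ for $t\in J_i$, $i\in A$.
So on $\Omega_0$ the quadratic variation of $e_i''$ is at most $(C|I|)^2$.
The exponential inequality for continuous martingales gives
\[
P\left(\Omega_0\cap\Big\{\max_A|e_i''|>2C|I|\sqrt{\log|A|}\Big\}\right)
\leq 2|A|\cdot|A|^{-2}\to0,
\]
and the lemma follows.
\qed

\proofof{Lemma \ref{hiding}}
There are $I$ and $K$ such that $N_\ve(I,K)$ is bounded along a sequence
${\cal E}$.
Divide $I$ into sufficiently many subintervals.
Replacing $I$ by one of them and ${\cal E}$ by a subsequence, we may assume
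that
\begin{equation}\label{quarter}
N_\ve(I,K)\leq1/4,\quad\ve\in{\cal E}.
\end{equation}

Suppose first that some open subinterval of $I$ contains no sampling time
along a subsequence.
Take these as $I$ and ${\cal E}$, and put $\tau=1$.
If $[a,b]\subset O$ with $a<b$, the function
$g(t)=\gamma((t-a)/(b-a))\,\ve\int_0^1\psi\,dB$ has all the required
properties.

Otherwise, every open subinterval of $I$ contains a sampling time for all
small $\ve\in{\cal E}$.
Replace $I$ by an interval whose closure lies in it.
Then (\ref{quarter}) still holds, there are eventually at least $q$
sampling times on each side of $I$, and
\[
\ell_\ve:=\max\{|J_i|:J_i\cap I\neq\emptyset\}\to0 .
\]
If $t_i\in I$, then $\rho_i\geq1/K$ by (\ref{quarter}).
So by (\ref{rho bound}), $|J_i|$ is at least a constant multiple of
$\ve^{2/(2p+1)}\geq\ve^{2/3}$.
Since $\sum_i|J_i|\leq q$, the interval $I$ contains $O(\ve^{-2/3})$
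sampling times.

Let $g$ be the interpolant of $y(t)=\ve\int_0^t\psi\,dB$ given by Lemma
\ref{interpolation}.
The first $q$ data are zero and the last $q$ data are equal, so
$g\in{\cal G}$.
The variable $D_iy=\ve\int\kappa_i\psi\,dB$ is centered normal with
variance at most $\tau^2/\rho_i$.
It vanishes unless $J_i$ meets the support of $\psi$, and for small $\ve$
all such $J_i$ lie in $O$.
Hence $g^{(q)}=0$ outside $O$.

Let $c_p$ be the constant in Lemma \ref{interpolation}, and put
$a=1/(4c_p)$ and $\tau^2=\min\{1,a^2/(2K)\}$.
This choice does not depend on $O$ or $\psi$, and
\[
P(\|g^{(q)}\|_\infty>1/4)
\leq\sum_{t_i\in I}P(|D_iy|>a)
\leq\sum_{t_i\in I}e^{-a^2\rho_i/(2\tau^2)}\leq\frac14 .
\]
Finally, for any $R>0$, (\ref{quarter}) allows at most $e^{KR}$ indices
with $t_i\in I$ and $\rho_i\leq R$.
Therefore
\[
E\|g^{(q)}\|_1\leq c_p\sum_{t_i\in I}|J_i|\rho_i^{-1/2}
\leq c_p\left(qR^{-1/2}+e^{KR}\ell_\ve\sqrt K\right).
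\]
Let $\ve\to0$ and then $R\to\infty$.
\qed

\proofof{Lemma \ref{Gaussian}}
(a) The process $Y=(X-x)/\ve$ solves $dY_t=b(t,Y_t)dt+dW_t$ with
$b(t,y)=\ve^{-1}(S(x_t+\ve y)-S(x_t))$, and $|b(t,y)|\leq\ell|y|$.
Lemma \ref{Girsanov} gives both contiguity relations and
$\KL(Q_{S,1}\|P_{S,1})\leq\ell^2/4$.

(b) In this part the constants may depend on $(S,\sigma)$ and $I$.
Put $s_t=\sigma(x_t)$, and consider the increasing bijections of $\R$
\[
\Lambda_t(y)=\ve^{-1}\int_{x_t}^y\frac{dz}{\sigma(z)} .
\]
By It\^o's formula, $Y_t=\Lambda_t(X_t)$ satisfies
\[
dY_t=\left\{\frac{(S/\sigma)(X_t)-(S/\sigma)(x_t)}{\ve}
-\frac{\ve}{2}\sigma'(X_t)\right\}dt+dW_t .
\]
Here $X_t=\Lambda_t^{-1}(Y_t)$ and $|X_t-x_t|\leq2\ve|Y_t|$, so the drift
is bounded by $C(1+|Y_t|)$.
By Lemma \ref{Girsanov}, with ${\cal L}$ denoting the law,
\begin{equation}\label{cont1}
{\cal L}\big((W_{t_i})_i\big)\lhd
{\cal L}\big((\Lambda_{t_i}(X_{t_i}))_i\big).
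\end{equation}
The process $Y_t'=s_t^{-1}\int_0^ts_r\,dW_r$ satisfies
$dY'_t=-(\dot s_t/s_t)Y'_t\,dt+dW_t$, so the same lemma gives
\begin{equation}\label{cont2}
Q_{S,\sigma}\lhd{\cal L}\big((x_{t_i}+\ve s_{t_i}W_{t_i})_i\big).
\end{equation}
We have $\Lambda_t(x_t+\ve s_tw)=w+R^0(t,w)$, where
\[
R^0(t,w)=s_t\int_0^w
\left(\frac{1}{\sigma(x_t+\ve s_tz)}-\frac{1}{\sigma(x_t)}\right)dz .
\]
In view of (\ref{cont1}) and (\ref{cont2}), it is enough to show that the
total variation distance between the laws of
$(W_{t_i}+R^0(t_i,W_{t_i}))_i$ and $(W_{t_i})_i$ tends to zero.

Choose a smooth function $\chi$ with values in $[0,1]$ and compact support
in $I$, equal to one on a neighborhood of $x^{-1}({\rm supp}(\sigma-1))$.
The points $x_t$ with $\chi(t)\neq1$ stay at a positive distance from
${\rm supp}(\sigma-1)$.
Thus, with probability tending to one, $R^0(t,W_t)=0$ for all these $t$,
and we may replace $R^0$ by $R(t,w)=\chi(t)R^0(t,w)$.
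Since $1/\sigma$ has bounded derivatives of all orders,
\[
|\partial_wR|\leq C\ve|w|,\qquad
|\partial_tR|\leq C\ve w^2,\qquad
1+\partial_wR\geq1/2 .
\]
In particular $w\mapsto w+R(t,w)$ is a diffeomorphism of $\R$.
Let $\Delta_iW$ and $\Delta_iR$ be the increments of $W_t$ and $R(t,W_t)$
over $[t_{i-1},t_i]$.
By a change of variables, the divergence of the law of
$(W_{t_i}+R(t_i,W_{t_i}))_i$ from that of $(W_{t_i})_i$ equals
\[
\sum_{i=1}^nE\left[-\log\big(1+\partial_wR(t_i,W_{t_i})\big)
+\frac{2\Delta_iW\,\Delta_iR+(\Delta_iR)^2}{2\Delta_i}\right].
\]
With $W^*=\sup_t|W_t|$ we have
$|\Delta_iR|\leq C\ve(W^*|\Delta_iW|+(W^*)^2\Delta_i)$, whence
$\|\Delta_iR\|_2\leq C\ve\sqrt{\Delta_i}$.
So each term of the sum is at most $C\ve$.
A term vanishes unless $t_{i-1}$ or $t_i$ belongs to $I$, and there are
$o(1/\ve)$ such terms.
The divergence therefore tends to zero.
\qed

\proofof{Theorem \ref{main}}
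The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are clear.

(i) $\Rightarrow$ (ii).
Divide $(0,1)$ into $M$ equal intervals $I_1,\ldots,I_M$, and put
$\widehat V_M=M^{-1}\sum_j\widehat s(I_j)^2$.
The function $t\mapsto\sigma(x_t)$ is bounded and Lipschitz uniformly on
$\Theta_L$.
So Lemma \ref{local} gives constants $C(L)$ such that
\[
\sup_{\Theta_L}P(|\widehat V_M-V|>C(L)/M)\to0
\]
for all $L$ and $M$.
Choose $\ve_M$ strictly decreasing to zero such that this supremum is at
most $1/M$ for all $\ve\leq\ve_M$ and all integers $L\leq M$.
The estimator which equals $\widehat V_M$ for $\ve_{M+1}<\ve\leq\ve_M$
satisfies (ii).

(iv) $\Rightarrow$ (i).
Suppose that {\bf C} fails and that $\widehat V$ is consistent on
$\Theta_*$.
Take $I$, $\tau$ and ${\cal E}$ from Lemma \ref{hiding}, and let
\[
A_\ve=\{\widehat V>1+\tau^2|I|/4\},
\]
regarded as a subset of the sample space.
For $f\in{\cal G}$, let $Q^\ve_f$ be the law of
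$(t_i+f(t_i)+\ve W_{t_i})_i$.

Starting from $f_0=0$, $O_1=I$ and $\ve_0=1$, we shall choose non-random
$g_k\in{\cal G}\cap C^\infty$ and $\ve_k\in{\cal E}$ with
$\ve_k<\ve_{k-1}/2$, and put
\[
f_k=f_{k-1}+g_k,
\qquad
O_{k+1}=O_k\cap\{t:|g_k^{(q)}(t)|<8^{-k}\}.
\]
The requirements are
\begin{equation}\label{hump1}
g_k^{(q)}=0\mbox{ outside }O_k,\quad
\|g_k^{(q)}\|_\infty\leq\frac14,\quad
\|g_k^{(q)}\|_1\leq64^{-k}|I|\ve_{k-1},
\end{equation}
\begin{equation}\label{hump2}
Q_{f_k}^{\ve_k}(A_{\ve_k})\geq3/4 .
\end{equation}

Assume that this has been done for all indices $j<k$.
By Markov's inequality $|O_j\setminus O_{j+1}|\leq8^{-j}|I|$, so the open
set $O_k$ has measure at least $6|I|/7$.
For a given $t$, the inequality $|g_j^{(q)}(t)|\geq8^{-j}$ holds for at
most one $j$, because it removes $t$ from all the later sets $O_l$.
Consequently
\begin{equation}\label{budget}
\|f_{k-1}^{(q)}\|_\infty\leq\frac14+\frac17<\frac12 .
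\end{equation}
Let $S=S_{f_{k-1}}$, whose trajectory is $x_t=t+f_{k-1}(t)$.
Choose $\psi\in C^\infty$ with compact support in $O_k$ such that
$0\leq\psi\leq\tau$ and $\int\psi^2\geq\tau^2|I|/2$.
Define $\sigma$ by
\[
\sigma(x_t)=\sqrt{1+\psi(t)^2},\quad t\in\R .
\]
Then $(S,\sigma)\in\Theta_*$ and $V(S,\sigma)\geq1+\tau^2|I|/2$.
By consistency $P_{S,\sigma}(A_\ve)\to1$, and by Lemma \ref{Gaussian} (b),
$Q_{S,\sigma}(A_\ve)\to1$ along ${\cal E}$.

Let $g$ be the random function given by Lemma \ref{hiding} for $O_k$ and
$\psi$.
Comparing the means and covariances of Gaussian vectors, we see that
\[
Q_{S,\sigma}(A_\ve)=E\,Q^\ve_{f_{k-1}+g}(A_\ve).
\]
Hence $Q^\ve_{f_{k-1}+g}(A_\ve)\to1$ in probability.
Also $\|g^{(q)}\|_1\to0$ in probability, and $\|g^{(q)}\|_\infty\leq1/4$
with probability at least $3/4$.
So for a small enough $\ve_k\in{\cal E}$, some realization $g_k$ of $g$
satisfies (\ref{hump1}) and (\ref{hump2}).
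This completes the induction.

By (\ref{norms}) and (\ref{hump1}), $f_k$ converges uniformly, together
with its first $p$ derivatives, to a function $f$.
By (\ref{budget}), $f\in{\cal G}$ and $\|f^{(q)}\|_\infty\leq1/2$.
Moreover $\|f'-f_k'\|_\infty\leq\ve_k/63$, so the Cameron-Martin formula
gives
\[
\TV(Q_f^{\ve_k},Q_{f_k}^{\ve_k})
\leq\frac{\|f'-f_k'\|_2}{2\ve_k}\leq\frac14 .
\]
Thus $Q_f^{\ve_k}(A_{\ve_k})\geq1/2$ for every $k$.
On the other hand, $(S_f,1)\in\Theta_*$ and $V(S_f,1)=1$, so
$P_{S_f,1}(A_\ve)\to0$.
Since $Q^\ve_f=Q_{S_f,1}$, this contradicts Lemma \ref{Gaussian} (a).
\qed

\proofof{Corollary \ref{mesh}}
Under the stated condition, $\max_i\rho_i=o(\log(1/\ve))$ by
(\ref{rho bound}).
The sum $N_\ve(I,K)$ has at least $|I|/h-q-1$ terms, and this number grows
faster than a positive power of $1/\ve$.
So {\bf C} holds.
Conversely, let the times be equidistant and
$h^{2p+1}\geq c\ve^2\log(1/\ve)$ along a sequence.
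Then $n\leq1/\ve$ eventually and $\rho_i\geq c'\log(1/\ve)$, so
$N_\ve(I,2/c')\to0$ along that sequence.
\qed

\proofof{Theorem \ref{rate}}
{\em Upper bound.}
Since $V\leq C$ on $\Theta_L$, we may assume that $n$ is larger, and
$\lambda$ smaller, than suitable constants.
In particular $\rho=\lambda\log n$.
Write $e_i=e_i'+e_i''$.

Suppose first that $\lambda\leq n^{-1/16}$, so that
$\rho\leq16\lambda\log(1/\lambda)\leq C$.
Take $\widehat V=h\sum_iZ_i^2$, and use (\ref{expansion}) with $u=t_i$.
With $s_i=\sigma(x_{t_i})$, we have $|h\sum_is_i^2-V|\leq Ch$ and
$h\sum_i\mu_i^2\leq C\rho$.
The sum $h\sum_i\{s_i^2(\xi_i^2-1)+2\mu_is_i\xi_i\}$ is centered and has
variance at most $Ch$.
By (\ref{errors}), the terms containing $e_i$ contribute at most
$C(\ve+\sqrt h)$ in $L^1$.
Hence $E|\widehat V-V|\leq C(\ve+\sqrt h+\rho)$, as required.

Suppose now that $\lambda>n^{-1/16}$, which implies $\ve\leq h$.
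Divide $[0,1]$ into $\lfloor\sqrt n\rfloor$ equal intervals.
Let $J$ be one of them, $u$ its midpoint and $v=\sigma(x_u)^2$.
It suffices to estimate $v$ with mean absolute error at most
$C\lambda\log(1/\lambda)$, because the average of the values $v$ differs
from $V$ by at most $C\sqrt h$.

Select $m\geq c\sqrt n$ indices with $J_i\subset J$ which differ by at
least $q$.
Below, $i$ ranges over these indices.
Fix a constant $b\geq1$ such that $v\leq b$ and $\mu_i^2\leq b\rho$ on
$\Theta_L$, and put
\[
k=\left\lfloor\frac{\log n}{16\log(1/\lambda)}\right\rfloor\geq1,
\qquad
\delta=32b\lambda\log(1/\lambda).
\]
Then $\mu_i^2\leq k\delta$ and $n^{-1/8}\leq\lambda^{2k}$.
Let
\[
H(z,w)=\sum_{j=0}^k\binom{2k}{2j}(2j-1)!!\,(-w)^jz^{2k-2j}
\]
be the coefficient of $\theta^{2k}/(2k)!$ in $\exp(\theta z-\theta^2w/2)$.
This generating function shows that $\bar Z_i=Z_i-e_i$ satisfies
$EH(\bar Z_i,w)=H(\mu_i,w-v)$.
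Define
\[
\widehat F(w)=\frac1m\sum_iH(Z_i,w),
\qquad
F(w)=\frac1m\sum_iH(\mu_i,w-v).
\]
For $w\leq v$ all the terms of $H(\mu_i,w-v)$ are non-negative.
Since $(2k-1)!!\geq(k/e)^k$, we obtain
\begin{equation}\label{F bounds}
F(v)\leq(k\delta)^k,
\qquad
F(w)\geq(k(v-w)/e)^k\quad\mbox{for } w\leq v .
\end{equation}

By (\ref{errors}), $\|e_i\|_8\leq Cn^{-1/2}$.
So the event $\Omega_0=\{\max_i|e_i|\leq n^{-1/4}\}$ has probability at
least $1-C/n$.
As $\delta\leq C$, we have $\|1+|\bar Z_i|\|_{4k}\leq C\sqrt k$.
The mean value theorem and the independence of the $\bar Z_i$ then give,
for $l\leq2k$,
\[
E\,1_{\Omega_0}\left|\frac1m\sum_i(Z_i^l-E\bar Z_i^l)\right|
\leq(l\,n^{-1/4}+m^{-1/2})(C\sqrt k)^l .
\]
For $w\in[0,b]$, the coefficient of $z^{2k-2j}$ in $H(z,w)$ is at most
$4^k(2kb)^j$ in absolute value.
Summing over $j$, we find a constant $C'$ such that
\[
E\,1_{\Omega_0}\sup_{w\in[0,b]}|\widehat F(w)-F(w)|\leq n^{-1/4}(C'k)^k .
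\]
Therefore, with probability at least $1-Cn^{-1/8}$,
\begin{equation}\label{good}
\sup_{w\in[0,b]}|\widehat F(w)-F(w)|
\leq n^{-1/8}(C'k)^k\leq(C'\lambda^2k)^k\leq(k\delta)^k,
\end{equation}
where the last inequality holds because $\lambda$ is small.

Let $\widehat v$ be the smallest $w\in[0,b]$ with
$\widehat F(w)\leq2(k\delta)^k$, or $b$ if there is none.
Under (\ref{good}), it follows from (\ref{F bounds}) that
$\widehat v\leq v$ and $(k(v-\widehat v)/e)^k\leq3(k\delta)^k$, so
$|\widehat v-v|\leq3e\delta$.
Since $n^{-1/8}\leq\lambda^2$, we conclude that
$E|\widehat v-v|\leq C\delta$.

\vskip 5pt
{\em Lower bound.}
We use Le Cam's inequality in the following form.
If $V$ equals $v_0$ under one prior and $v_1$ under another, and the two
marginal laws of the sample are within total variation distance $1/2$,
then the minimax risk is at least $|v_1-v_0|/4$.

First take $\sigma(y)=1+|y|$ and the constant drifts $0$ and $\ve$.
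The two values of $V$ differ by at least $\ve$, and by Girsanov's theorem
the divergence is at most $1/2$.
So the risk is at least $\ve/4$.

Next let $k\geq1$ and $\tau^2\leq1/2$ satisfy
\begin{equation}\label{constraints}
\tau^2(k-1)\leq c_0\rho,
\qquad
n\tau^{4k}\leq1/16,
\end{equation}
where $c_0\in(0,1/8]$ will depend only on $p$.
Let $\zeta_1,\ldots,\zeta_n$ be independent copies of the variable $\zeta$
in Lemma \ref{quadrature}, and put
\[
g(t)=\ve\tau\sqrt h\sum_{i=1}^n\zeta_i\,\gamma((t-t_{i-1})/h).
\]
Then $\|g^{(q)}\|_\infty\leq C\tau\sqrt{(k-1)/\rho}$.
For $c_0$ small enough, $(S_g,1)\in\Theta_2$ and $S_g$ has Lipschitz
constant at most $1/2$.
By Lemma \ref{Gaussian} (a), $\TV(EP_{S_g,1},EQ_{S_g,1})\leq1/4$.

Consider the standardized increments
$(X_{t_i}-X_{t_{i-1}}-h)/(\ve\sqrt h)$, and let $\xi,\xi'$ be independent
standard normal variables, independent of $\zeta$, with density $\varphi$.
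Under $EQ_{S_g,1}$ the increments are i.i.d.\ with the density $\pi_0$ of
$\xi+\tau\zeta$.
Under the constant pair $(1,\sqrt{1+\tau^2})\in\Theta_2$ they are i.i.d.\
with the density $\pi_1$ of $\xi+\tau\xi'$, and
$\pi_1\geq\varphi/\sqrt{1+\tau^2}$.
Using $\int\varphi(z-a)\varphi(z-a')\varphi(z)^{-1}dz=e^{aa'}$ and Lemma
\ref{quadrature}, we get
\begin{eqnarray*}
\int\frac{(\pi_0-\pi_1)^2}{\pi_1}
&\leq&
\sqrt{1+\tau^2}\,\sum_{l\geq0}\frac{\tau^{2l}(E\zeta^l-E\xi^l)^2}{l!}
\\
&\leq&
\sqrt{1+\tau^2}\,\sum_{j\geq k}\tau^{4j}\frac{((2j-1)!!)^2}{(2j)!}
\ \leq\ 2\tau^{4k}.
\end{eqnarray*}
The product laws thus have divergence at most $1/8$ and total variation
distance at most $1/4$.
The two values of $V$ are $1$ and $1+\tau^2$, so the risk is at least
$\tau^2/4$.

The choice $k=1$, $\tau^2=\sqrt h/4$ satisfies (\ref{constraints}).
So does
\[
k=1+\left\lfloor\frac{\log n}{\log(e/\lambda)}\right\rfloor,
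\qquad
\tau^2=c_0\lambda\log(e/\lambda).
\]
Indeed, $\tau^2(k-1)\leq c_0\lambda\log n\leq c_0\rho$.
Also $\lambda\log^2(e/\lambda)\leq4/e$ gives $\tau^4\leq\lambda/(16e)$,
while $(\lambda/e)^k\leq1/n$.
The three lower bounds together prove the theorem.
\qed

\proofof{Proposition \ref{critical}}
Here $\log n$ is of order $\log(1/\ve)$, and all the $\rho_i$ equal
$\rho_0=O(\log n)$.
Let $M$ be the essential supremum of $x^{(q)}/q!$ on $[0,1]$.
The number $D_ix$ is the average of $x^{(q)}/q!$ against a B-spline, which
is a probability density supported by $J_i$ and bounded by $1/h$.
Hence $D_ix\leq M$.
By Lebesgue's differentiation theorem,
$D_{\lfloor nt\rfloor}x\to x^{(q)}(t)/q!$ for almost every $t$.
So for each $\delta>0$ there is a $c_\delta>0$ such that, eventually,
$D_ix>M-\delta$ for at least $c_\delta n$ indices.

The same reasoning applies to the subgrid with step
$h'=h\lfloor n/\log n\rfloor$.
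Let $\widehat M$ be the largest divided difference of $X$ over $q+1$
consecutive points of this subgrid.
Since $h'\to0$ and $\ve(h')^{-q}\to0$, (\ref{basic}) shows that
$\widehat M\to M$ in probability.

For constant $\sigma$ we have $e_i''=0$.
Therefore, uniformly in $i$,
\[
Z_i-\sqrt{\rho_0}\,\widehat M
=\sigma\xi_i-\sqrt{\rho_0}\,(M-D_ix)+o_P(\sqrt{\log n}).
\]
The maximum of $\sigma\xi_i$ over any non-random set of at least
$c_\delta n$ indices is $(|\sigma|+o_P(1))\sqrt{2\log n}$.
Use all the indices for an upper bound, and those with $D_ix>M-\delta$ for
a lower bound.
As $\delta$ is arbitrary,
$\max_i(Z_i-\sqrt{\rho_0}\,\widehat M)/\sqrt{2\log n}\to|\sigma|$ in
probability.
The square of this statistic is the required estimator.
\qed

\proofof{Proposition \ref{test}}
(a) Put $y_t=\phi_{t-t_{i-1}}(X_{t_{i-1}})$ for $t\in(t_{i-1},t_i]$.
Then
\[
r_i=\int_{t_{i-1}}^{t_i}(S(X_t)-S_0(y_t))dt
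+\ve\int_{t_{i-1}}^{t_i}\sigma(X_t)dW_t .
\]
If $S=S_0$, Gronwall's inequality gives $\|X_t-y_t\|_2\leq C\ve\sqrt h$,
so the first integral has $L^2$ norm at most $C\ve\sqrt h\,\Delta_i$.
Let $G_t=\int_0^t\sigma(x_s)dW_s$ and
$\eta_i=r_i/\ve-(G_{t_i}-G_{t_{i-1}})$.
By (\ref{basic}) and Doob's inequality, $\max_j|\sum_{i\leq j}\eta_i|$ and
$\sum_i\eta_i^2$ tend to zero in probability.
Since $h\to0$, it follows that $T^\ve\to\sup_t|G_t|/\sqrt V$ in
probability.
This limit has the law of $\sup_{t\leq1}|B_t|$.

If $S\in{\cal S}$, both $X$ and $y$ converge uniformly to $x^S$ in
probability.
So the numerator of $T^\ve$ tends to
$\sup_u|\int_0^u(S-S_0)(x^S_t)dt|>0$, whereas
$\sum_ir_i^2=O_P(h+\ve^2)$.

(b) Along a sequence of $\ve$, some open interval $I$ contains no sampling
time.
Let $x=x^{S_0}$, whose derivative never vanishes because $S_0(0)\neq0$.
Let $\beta$ be a smooth diffeomorphism of $[0,1]$, different from the
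identity, which equals the identity outside a compact subset of $I$.
Put $z=x\circ\beta$.
Define $S=\dot z\circ z^{-1}$ on $x([0,1])$ and $S=S_0$ elsewhere.
Then $S$ is Lipschitz and $x^S=z$.
We have $S\in{\cal S}$, since otherwise $\dot z=S_0(z)$ and $z=x$.
Along the sequence $Q_{S,1}=Q_{S_0,1}$, so $P_{S_0,1}\lhd P_{S,1}$ by
Lemma \ref{Gaussian} (a).
Applying this to the acceptance region of a test gives the claim.
\qed

\section*{Appendix}%===============================
The first lemma is a standard consequence of Girsanov's theorem.

\begin{lemma}\label{Girsanov}
Let $b(t,y)$ be continuous, Lipschitz in $y$ uniformly in $t$, and such
that $|b(t,y)|\leq M(1+|y|)$.
Let $dY_t=b(t,Y_t)dt+dW_t$ with $Y_0=0$.
Then
\[
\KL({\cal L}(Y)\|{\cal L}(W))=\frac12E\int_0^1b(t,Y_t)^2dt,
\]
\[
\KL({\cal L}(W)\|{\cal L}(Y))=\frac12E\int_0^1b(t,W_t)^2dt .
\]
If $b$ depends on $\ve$ but $M$ does not, the two laws are mutually
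contiguous, and so are their images under any common measurable maps.
\end{lemma}
\proof
The two laws are equivalent, and the formulas follow from the expressions
for their densities; see Chapter 7 of Liptser and Shiryaev \cite{Lip-S-01}.
Both divergences are bounded in terms of $M$.
Contiguity then follows from the inequality
$Q(A)\log(1/P(A))\leq\KL(Q\|P)+\log2$.
\qed

Interpolation with local control of a derivative goes back to Favard; see
de Boor \cite{Boo-75}.
We include the short construction in the form that we need.

\begin{lemma}\label{interpolation}
Let $n\geq q$, and let the values $y(t_0),\ldots,y(t_n)$ be given.
Denote by $\Pi_i$ the polynomial of degree at most $p$ which interpolates
$y$ at $t_i,\ldots,t_{i+p}$.
There is a $g\in C^\infty(\R)$, depending linearly on $y$, such that
$g(t_l)=y(t_l)$ for all $l$, $g=\Pi_0$ on $(-\infty,0]$, $g=\Pi_{n-p}$ on
$[1,\infty)$, and
\[
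|g^{(q)}(t)|\leq c_p\max\{|D_iy|:t\in J_i\},\quad t\in[0,1].
\]
The constant $c_p$ depends only on $p$.
\end{lemma}
\proof
Comparing zeros and leading coefficients, we have
$\Pi_{i+1}(t)-\Pi_i(t)=|J_i|\,(D_iy)\prod_{j=1}^p(t-t_{i+j})$.
Put
\[
g(t)=\Pi_0(t)+\sum_{i=0}^{n-q}(\Pi_{i+1}(t)-\Pi_i(t))\,
\gamma((t-t_i)/|J_i|).
\]
At $t=t_l$ the terms with $i>l-q$ vanish and the others telescope, so
$g(t_l)=\Pi_{\max\{l-p,0\}}(t_l)=y(t_l)$.
The form of $g$ outside $[0,1]$ follows in the same way.
By Leibniz's rule, the $q$-th derivative of the $i$-th term vanishes
outside $J_i$ and is bounded on $J_i$ by a constant multiple of $|D_iy|$.
Each point lies in at most $q+1$ of the intervals $J_i$.
\qed

The last lemma lists classical properties of Gauss quadrature.

\begin{lemma}\label{quadrature}
Let $\xi$ be standard normal.
For each $k\geq1$ there is a symmetric random variable $\zeta$ with
$|\zeta|\leq2\sqrt{k-1}$ such that $E\zeta^l=E\xi^l$ for $l<2k$ and
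$E\zeta^{2j}\leq E\xi^{2j}$ for all $j$.
\end{lemma}
\proof
Take the $k$-point Gauss quadrature of the standard normal law, which is
symmetric and exact for polynomials of degree less than $2k$.
Its nodes are the eigenvalues of the symmetric tridiagonal matrix with
zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{k-1}$.
This gives the bound on $|\zeta|$.
The polynomial of degree less than $2k$ which interpolates $z^{2j}$ and
its derivative at the nodes lies below $z^{2j}$, because the derivative of
order $2k$ of $z^{2j}$ is non-negative.
This gives the last inequality.
\qed

\end{document}
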